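\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vv}{\mathbf{v}}

\begin{document}

\title{De Bruijn's identity in Fokker-Planck channels\\ with rough or degenerate noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that KL divergence and mutual information, once finite, decrease at exactly half the relative and mutual Fisher information, at almost every time, in two classes of non-explosive Fokker-Planck channels. In the first class the drift is locally bounded, the diffusion matrix is locally uniformly elliptic and merely continuous (or VMO in space), and the inputs are arbitrary. In the second class the noise coefficient is locally Lipschitz and may degenerate, the drift is locally Lipschitz up to a term of locally finite energy along the noise, and the outputs are assumed to have densities. No growth or decay conditions are needed. The density assumption cannot be dropped: we construct a smooth degenerate channel in the plane whose mutual information jumps from almost one bit to almost zero.
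\end{abstract}

\section{Introduction}

Noise destroys information, and for Gaussian noise the rate of destruction is known exactly. De Bruijn's identity~\cite{Sta59} expresses it through Fisher information. The I-MMSE relation of Guo et al.~\cite{GSV05} and its mismatched version~\cite{Ver10} express it through estimation error. Wibisono et al.~\cite{WJL17} carried these identities over to channels given by a stochastic differential equation (SDE). They showed that KL divergence and mutual information decrease at half the rate of a Fisher information weighted by the diffusion matrix $b$. Their proof differentiates $b$ twice and assumes smooth, rapidly decreasing densities. Later extensions to jump-diffusions~\cite{FZGW25} and to second time derivatives~\cite{ZFGW25} also assume smooth coefficients.

Less regular channels have been studied mainly by time reversal, following F\"ollmer~\cite{Fol85}; see~\cite{KST18} for gradient drifts and~\cite{CCGL23} for drifts of finite energy. The result closest to ours is due to Fontbona and Jourdain~\cite[Sec.~1]{FJ16}. They prove the KL identity for locally Lipschitz, possibly degenerate coefficients when the outputs have densities, under three further hypotheses: a global condition on the coefficients, local integrability of $\nabla\cdot(bp)$ for both output densities $p$, and extremality of a time-reversed law among the solutions of its martingale problem. Bogachev et al.~\cite{BRS16} prove entropy inequalities by PDE methods when $b$ is nondegenerate and locally Lipschitz.

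All of these works use at least one derivative of $b$. A nondegenerate SDE, however, defines a channel as soon as $b$ is continuous~\cite{SV79} or of vanishing mean oscillation (VMO)~\cite{Kry07}. The output of such a channel can have infinite Fisher information, and at a given time it can even be singular~\cite{FK81}. It is therefore unclear whether the identities have a meaning there. For degenerate noise, one may also ask whether densities are needed at all.

We answer both questions. First, for nondegenerate VMO diffusion and locally bounded drift, we show that the ratio of two output densities is weakly differentiable, in a bounded normalization, and that the identities hold for all inputs. Second, for locally Lipschitz coefficients and outputs with densities, we remove the three further hypotheses of~\cite{FJ16}, and we allow an additional drift of locally finite energy along the noise. In both cases the only requirement at infinity is that paths do not explode. Third, we show that without densities the identities can fail for \emph{every} definition of Fisher information: in a degenerate channel with smooth coefficients, mutual information can be discontinuous in time.

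Several of our tools have a history. Ratios of solutions of stationary Fokker-Planck equations are the normalized adjoint solutions of Bauman~\cite{Bau84}. Escauriaza~\cite{Esc94} studied the regularity of these solutions and their ratios for VMO coefficients, and Lemmas~\ref{Lem:Diff}(i) and~\ref{Lem:Flat} are parabolic relatives of that work. In the degenerate case we use the commutator and renormalization methods of DiPerna and Lions~\cite{DL89} and Le Bris and Lions~\cite{LL08}.

Section~\ref{SecBackground} recalls the smooth identities and describes our channels. Section~\ref{SecMain} states the results and gives examples, and Section~\ref{SecDiscussion} lists what remains open. The Appendices contain the proofs.

\section{Background and problem setup}
\label{SecBackground}

We first fix the channel model and recall what is known for it, and then state our hypotheses.

\subsection{Fokker-Planck channels and the smooth identities}

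Let $a(x,t)\in\R^d$ and $\sigma(x,t)\in\R^{d\times n}$ be Borel functions, and consider
\begin{equation}\label{Eq:SDE}
dX_t=a(X_t,t)\,dt+\sigma(X_t,t)\,dW_t .
\end{equation}
We write $b=\sigma\sigma^\top$, $b_t=b(\cdot,t)$ and $L=a\cdot\nabla+\frac12 b:\nabla^2$. Gradients are always spatial. A \emph{Fokker-Planck channel} is a Markov process, with transition kernels $P_{s,t}$, that from every starting point is a weak solution of~\eqref{Eq:SDE} defined for all $t\ge0$. An input law $p_0$ produces the \emph{output law} $p_t=p_0P_{0,t}$. We denote KL divergence by $K$.

For smooth nondegenerate channels with smooth, rapidly decreasing densities, Theorems~6 and~7 of~\cite{WJL17} state that
\begin{equation}\label{Eq:Smooth}
\frac{d}{dt}K(p_t\|q_t)=-\frac12J_{b_t}(p_t\|q_t),\qquad
\frac{d}{dt}I(X_0;X_t)=-\frac12J_{b_t}(X_0;X_t),
\end{equation}
where
\begin{equation}\label{Eq:Classical}
J_b(p\|q)=\int p\,\Big|\sigma^\top\nabla\log\frac pq\Big|^2dx,\qquad
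J_b(X;Y)=J_b(Y|X)-J_b(Y),
\end{equation}
and $J_b(Y)=\E|\sigma^\top\nabla\log p_Y(Y)|^2$.

\subsection{Two classes of channels}

Fix a time $s\ge0$ and let $\Omega=\R^d\times(s,\infty)$. For $z=(x,t)$, define the parabolic cube
\[
Q_r(z)=\big(x+(-r,r)^d\big)\times(t-r^2,t+r^2).
\]
We write $f_Q$ for the mean of $f$ over $Q$, and $[f]_{k,Q}=((|f|^k)_Q)^{1/k}$. Let $b^Q(t)$ be the mean of $b(\cdot,t)$ over the spatial cube of $Q$. We consider the following hypotheses.

\medskip\noindent\textbf{(H1) Rough nondegenerate noise.} The functions $a$, $b$ and $b^{-1}$ are locally bounded on $\Omega$, and for every compact $\cK\subset\Omega$,
\[
\lim_{r\to0}\ \sup_{z\in\cK}\ [\,b-b^{Q_r(z)}]_{1,Q_r(z)}=0 .
\]

\noindent\textbf{(H2) Lipschitz noise of any rank.} We have $a=a_0+\sigma\gamma$, where $\gamma$ is Borel, and $a_0$ and $\sigma$ are bounded and Lipschitz in $x$ on each compact subset of $\Omega$.

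\medskip
The oscillation condition in (H1) is the local form of Krylov's condition $\mathrm{VMO}_x$~\cite{Kry07}. It holds for every continuous $b$, and it asks for no regularity in time.

Under (H2), we call an output law \emph{admissible} if $p_t$ has a density $p(\cdot,t)$ for almost every $t>s$ and $|\gamma|^2p\in L^1_{\rm loc}(\Omega)$. Under (H1), every output law is called admissible. In both cases, It\^o's formula gives the Fokker-Planck equation
\begin{equation}\label{Eq:FP}
\iint(\partial_t+L)\zeta\;dp_t\,dt=0\qquad\text{for all }\zeta\in C_c^\infty(\Omega).
\end{equation}

\section{Main results}
\label{SecMain}

We first give the Fisher informations a meaning under (H1) and (H2). We then state the identities, show that they can fail without densities, and turn to examples.

\subsection{Generalized Fisher information}

Let $p$ and $q$ be admissible output laws, and put
\[
m=p+q,\qquad u=p/m\in[0,1].
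\]
Thus $u$ is the posterior probability of the first input when the two inputs are equally likely. Write $D=\sigma^\top\nabla$ for the derivative along the noise. When $\sigma$ is locally Lipschitz in $x$, the distribution $Df$ is defined for every locally integrable $f$.

\begin{lemma}\label{Lem:Diff} [Proof in Appendices~\ref{AppH1} and~\ref{AppH2}]
\begin{enumerate}
\item[(i)] Under (H1), $p$ and $q$ have densities on $\Omega$ that are positive almost everywhere, and $u$ has a weak gradient with $|\nabla u|^2m\in L^1_{\rm loc}(\Omega)$.
\item[(ii)] Under (H2), every admissible $p$ satisfies $D\big(p/(1+p)\big)\in L^2_{\rm loc}(\Omega)$.
\end{enumerate}
\end{lemma}

Under (H1) we set $Du=\sigma^\top\nabla u$. Under (H2) we set $Dp=(1+p)^2D(p/(1+p))$, and $Du=(q\,Dp-p\,Dq)/m^2$ on $\{pq>0\}$, with $Du=0$ elsewhere. For almost every $t$, we define the \emph{relative Fisher information} by
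\begin{equation}\label{Eq:RelFish}
J_{b_t}(p_t\|q_t)=\int_{\{pq>0\}}\frac{|Du|^2}{u(1-u)^2}\,m\,dx .
\end{equation}
Since $p/q=u/(1-u)$, this agrees with~\eqref{Eq:Classical} for positive $C^1$ densities.

Now let $X_0\sim q_0$, and let $p^x$ be the output law for the input $\delta_x$. We define the \emph{mutual Fisher information} by
\begin{equation}\label{Eq:MutFish}
J_{b_t}(X_0;X_t)=\int J_{b_t}(p^x_t\|q_t)\,q_0(dx).
\end{equation}
By Bayes' rule, $p^x_t(y)/q_t(y)$ is the density of the posterior of $X_0$ given $X_t=y$ with respect to the prior. Hence~\eqref{Eq:MutFish} is the statistical Fisher information of the family of posteriors. For smooth channels it equals the difference in~\eqref{Eq:Classical}, and also a weighted mmse~\cite[Theorems~2 and~4]{WJL17}.

\subsection{De Bruijn's identity}

\subsubsection{Local balance}

We begin by identifying where in space and time the information is lost.

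\begin{theorem}\label{Thm:Local} [Proof in Appendices~\ref{AppH1} and~\ref{AppH2}]
Assume (H1) or (H2), and let $p,q$ be admissible. Let $\Phi$ be smooth and convex on $[0,1]$, with $\Phi''$ compactly supported in $(0,1)$. Then $e_\Phi=\frac12\Phi''(u)|Du|^2m$ is locally integrable on $\Omega$, and
\begin{equation}\label{Eq:Local}
\int_\Omega\Phi(u)\,m\,(\partial_t+L)\zeta=\int_\Omega\zeta\,e_\Phi\qquad\text{for all }\zeta\in C_c^\infty(\Omega).
\end{equation}
\end{theorem}

\subsubsection{Time derivative of KL divergence}

Because paths do not explode, no information is lost at infinity. This leads to our main result.

\begin{theorem}\label{Thm:KL} [Proof in Appendix~\ref{AppKL}]
Assume (H1) or (H2), and let $p,q$ be admissible. Then for every $t>s$, as an identity in $[0,\infty]$,
\[
K(p_s\|q_s)=K(p_t\|q_t)+\frac12\int_s^tJ_{b_\tau}(p_\tau\|q_\tau)\,d\tau .
\]
\end{theorem}

\subsubsection{Time derivative of mutual information}

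Averaging over the input gives the corresponding statement for mutual information.

\begin{theorem}\label{Thm:I} [Proof in Appendix~\ref{AppI}]
Suppose either that (H1) holds and $X_0$ is arbitrary, or that (H2) holds, the output law of $X_0$ is admissible, and $I(X_0;X_s)<\infty$. Then for every $t>s$,
\[
I(X_0;X_s)=I(X_0;X_t)+\frac12\int_s^tJ_{b_\tau}(X_0;X_\tau)\,d\tau .
\]
\end{theorem}

When the left sides are finite, the two quantities are therefore absolutely continuous on $[s,\infty)$, and~\eqref{Eq:Smooth} holds for almost every $t>s$. It holds at every $t$ where the Fisher information is continuous. Exceptional times cannot be avoided, since $b$ may jump in time.

\subsection{Failure without densities}

Under (H2), the density assumption is not an artifact of the definition~\eqref{Eq:RelFish}.

\begin{theorem}\label{Thm:Jump} [Proof in Appendix~\ref{AppJump}]
For every $\eps>0$ there are a smooth function $g$ on $\R^2\times[0,\infty)$, bounded together with each of its derivatives, and an input $X_0$ uniform on two points, such that the channel
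\[
dX^1_t=dW_t,\qquad dX^2_t=g(X^1_t,X^2_t,t)\,dt
\]
satisfies $I(X_0;X_t)\ge\log2-\eps$ for all $t<1$, while $I(X_0;X_1)\le\eps$.
\end{theorem}

This channel satisfies (H2) with $\gamma=0$, and its mutual information is at most $\log 2$. For small $\eps$ the mutual information is discontinuous, so its decrease is not the time integral of any function. The channel repeatedly copies the input bit to a finer digit of $X^2$ and hides the old copy under lattice-valued noise. A readable copy exists at each $t<1$, but none is left at $t=1$.

\subsection{Special cases}

\subsubsection{A nowhere differentiable diffusion coefficient}

Take $d=1$ and $a=0$, and let $b=b(x)$ be continuous and nowhere differentiable, with $1\le b\le2$. Then (H1) holds. For every input and all $t_1<t_2$, we claim that $\int_{t_1}^{t_2}J_b(X_t)\,dt=\infty$. Indeed, $\bar q=\int_{t_1}^{t_2}q_t\,dt$ satisfies $(b\bar q)''=2(q_{t_2}-q_{t_1})$, so $b\bar q$ is locally Lipschitz. If the integral were finite, the Cauchy-Schwarz inequality would give $\bar q\in W^{1,1}(\R)$. Then $b$ would be absolutely continuous on an interval where $\bar q>0$, which is impossible. Thus both terms of $J_b(X_t|X_0)-J_b(X_t)$ have infinite integral over every time interval, and yet Theorem~\ref{Thm:I} applies.

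\subsubsection{A particle in a measurable force field}

Let $X=(Y,V)$, where
\[
dY_t=V_t\,dt,\qquad dV_t=f(Y_t,V_t,t)\,dt+dW_t,
\]
and $f$ is bounded and Borel. Then (H2) holds with $\gamma=f$. For $f=0$ the transition laws are nondegenerate Gaussians, so by Girsanov's theorem every output law is admissible. Theorem~\ref{Thm:KL} therefore holds for all pairs of inputs, with $D$ the gradient in the velocity.

\section{Discussion and future work}
\label{SecDiscussion}

For nondegenerate noise, the identities~\eqref{Eq:Smooth} need no derivative of the coefficients. The reason is that all output densities share the same roughness, which cancels in their ratio. For degenerate noise, smoothness of the coefficients does not suffice, because a singular law can store information at arbitrarily fine scales.

We do not know whether the identities have a valid form when $b$ is uniformly elliptic but merely measurable. Our proof uses the VMO condition to show that densities are nearly constant on small cubes. We also do not know whether the density assumption is needed for one-dimensional channels with Lipschitz coefficients, since the example in Theorem~\ref{Thm:Jump} uses a second coordinate as memory. Finally, we have treated only first derivatives, and not the questions about higher derivatives raised in~\cite{WJL17}.

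\appendices

\section{Rough nondegenerate noise}
\label{AppH1}

Here we assume (H1). All cubes are small and have centers in a compact set $\cK\subset\Omega$, which we enlarge slightly when needed. The constants $C$ are uniform over such cubes, and $\delta(r)$ denotes a quantity that tends to $0$ with $r$, also uniformly. We use three known facts.

\begin{enumerate}
\item[(F1)] If $a,b,b^{-1}$ are locally bounded, a nonnegative solution of~\eqref{Eq:FP} has a density in $L^{(d+1)/d}_{\rm loc}(\Omega)$~\cite[\S6.3]{BKRS15}.
\item[(F2)] Suppose that the bounds and the limit in (H1) are uniform on a slab $\R^d\times(T_0,T_1)$, and let $1<k<\infty$. For $f\in L^k$, the equation $(\partial_t+L)\phi=f$ with $\phi(\cdot,T_1)=0$ has a unique solution in $W^{2,1}_k$, and $\|\phi\|_{W^{2,1}_k}\le C\|f\|_k$. The constant depends only on $d$, $k$, $T_1-T_0$, the bounds, and the VMO modulus~\cite[Theorem~2.1]{Kry07}. For $f\in C_c^\infty$ the solution does not depend on $k$, as one sees by mollifying the coefficients and taking weak limits.
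\item[(F3)] Call $h$ \emph{caloric} if $\partial_th=\frac12\beta(t):\nabla^2h$ in the sense of distributions, where $\beta$ obeys the same bounds as $b$. The Gaussian fundamental solution gives $\sup_{Q_{\rho r}}|\nabla^jh|\le C_{j,\rho}\,r^{-j}[h]_{1,Q_r}$ for $\rho<1$ and $j\ge0$. The equation then bounds $\partial_t\nabla^jh$.
\end{enumerate}

To apply (F2), we replace $(a,b)$ by $(\chi a,\chi b+(1-\chi)\mathrm{Id})$, where $\chi$ is a cutoff equal to $1$ near $\cK$. Rescaling $Q_r(z)$ to $Q_1(0)$ preserves the bounds and the modulus of $b$, and multiplies $a$ by $r$.

\subsection{Approximation by caloric functions}

\begin{lemma}\label{Lem:Cal}
Let $v$ be a linear combination of $p$ and $q$. Then $[v]_{k,Q_{3r}}\le C_k[v]_{1,Q_{4r}}$ for every $k<\infty$. Moreover, there is a caloric function $h$ on $Q_{3r}$ with $[v-h]_{2,Q_{3r}}\le\delta(r)[v]_{1,Q_{4r}}$.
\end{lemma}

\begin{proof}
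Rescale the cubes to $Q_3$ and $Q_4$. Let $3\le R<R'\le4$, and let $\zeta\in C_c^\infty(Q_{R'})$ equal $1$ on $Q_R$. Given $f\in C_c^\infty(Q_R)$, take $\phi$ from (F2). By (F1), we may test the equation for $v$ with $\zeta\phi\in W^{2,1}_{d+1}$. This gives
\[
\int fv=-\int v\,\big(\phi\,(\partial_t+L)\zeta+\langle b\nabla\zeta,\nabla\phi\rangle\big).
\]
Let $1\le k<l<\infty$ with $1/k-1/l<1/(d+2)$, and let $k',l'$ be the conjugate exponents. The parabolic Sobolev embedding and (F2) give $\|\phi\|_{k'}+\|\nabla\phi\|_{k'}\le C\|f\|_{l'}$. Hence $\|v\|_{L^l(Q_R)}\le C\|v\|_{L^k(Q_{R'})}$. Finitely many such steps, starting from $k=1$, prove the first claim.

Let $\bar L=\frac12b^{Q_3}(t):\nabla^2$, and let $\mathcal G$ be the solution operator in (F2) for $\bar L$ on $\R^d\times(-9,9)$, with $k=2$. Define $w\in L^2$ by
\[
\int wf=\int_{Q_3}v\,(\bar L-L)\mathcal Gf\qquad\text{for all }f\in L^2 .
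\]
Then
\[
\|w\|_2\le C\big\||b-b^{Q_3}|+|a|\big\|_{L^4(Q_3)}\|v\|_{L^4(Q_3)}\le\delta(r)\|v\|_{L^1(Q_4)}.
\]
For $\phi\in C_c^\infty(Q_3)$ we have $\mathcal G(\partial_t+\bar L)\phi=\phi$. Therefore $\int(v-w)(\partial_t+\bar L)\phi=\int v(\partial_t+L)\phi=0$, so $h=v-w$ is caloric on $Q_3$.
\end{proof}

\subsection{Output densities are nearly constant on small cubes}

\begin{lemma}\label{Lem:Flat}
We have $m>0$ almost everywhere. For each $k<\infty$ and $Q=Q_r(z)$,
\[
[m/m_Q-1]_{k,Q}+[m_Q/m-1]_{k,Q}\le\delta(r).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a polynomial lower bound.} We use a barrier of the type in~\cite{KS80}. Fix $\tau>s$ smaller than all times in $\cK$. For $(x_1,t_1)\in\cK$ and $\tau\le t\le t_1$, let
\[
S=r^2+\Lambda(t_1-t),\qquad\psi=\big(1-|x-x_1|^2/S\big)_+,\qquad\phi=S^{-N}\psi^3 .
\]
Choose $\Lambda$ so large that the ball of radius $\frac12\sqrt{\Lambda(t_1-\tau)}$ about $x_1$ has $m_\tau$-mass at least $1$, for all such $(x_1,t_1)$. The supports of these functions $\phi$ lie in one compact subset of $\Omega$. Direct differentiation gives
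\[
S^{N+1}(\partial_t+L)\phi\ge\psi\,\big(N\Lambda\psi^2-C\psi+c(1-\psi)\big),
\]
where $C,c>0$ do not depend on $N$ or $r$. Fix an integer $N\ge1$ for which the right side is nonnegative. By It\^o's formula, $\int\phi\,dm_t$ is nondecreasing, so $m_{t_1}(\{|x-x_1|<r\})\ge c'r^{2N}$. Averaging over $t_1$ gives $m_{Q_r(z)}\ge c''r^{2N}$.

Put $M=2N+1$ and $r_j=2^{-j}r_0$, with $r_0$ small, and let $\alpha_j(z)=2^{jM}m_{Q_{r_j}(z)}$. Then $\alpha_j\to\infty$ uniformly on $\cK$, while each $\alpha_j$ is bounded on $\cK$. Call $j$ a \emph{record} at $z$ if $\alpha_j(z)\ge\alpha_i(z)$ for all $i\le j$. It follows that for every $j_1$ there is a $j_2$ such that each $z\in\cK$ has a record in $[j_1,j_2]$.

\emph{Step 2: flatness at records.} Let $j_n\to\infty$ be records at points $z_n$. Rescale $Q_{r_{j_n}}(z_n)$ to $Q_1(0)$, and divide $m$ by its mean on that cube. The resulting functions $m^n$ have mean $1$ on $Q_1$, and mean at most $2^{iM}$ on $Q_{2^i}$ for $0\le i\le j_n$. By Lemma~\ref{Lem:Cal} and (F3), on each fixed cube they are within $o(1)$ in $L^2$ of uniformly bounded, uniformly Lipschitz functions.

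Along a subsequence, therefore, $m^n\to h\ge0$ in $L^1_{\rm loc}(\R^{d+1})$, and the rescaled matrices $b$ converge weak-$*$. By (H1) their limit $\beta$ does not depend on $x$. The rescaled drifts tend to $0$. So $h$ is caloric on $\R^{d+1}$, and (F3) on large cubes gives $\nabla^jh=0$ for $j>M$.

Let $l$ be the largest integer with $\nabla^lh\not\equiv0$. Then $\nabla^lh$ is constant in $x$, and by the equation also in $t$. We have $h(0,0)=\E\,h(Z_R,-R^2)$, where $Z_R$ is a centered Gaussian with covariance $\int_{-R^2}^0\beta\,dt$. Since $h\ge0$, the mean of $h(\cdot,-R^2)$ over $\{|x|<R\}$ is at most $Ch(0,0)$. Equivalence of norms on polynomials gives $|\nabla^lh|\le CR^{-l}h(0,0)$ for every $R$. Hence $l=0$ and $h\equiv1$.

We conclude that for each $\eta>0$ there is a $j_1$ such that
\begin{equation}\label{Eq:Flat1}
[m/m_Q-1]_{1,Q}\le\eta
\end{equation}
whenever $Q=Q_{r_j}(z)$ and $j\ge j_1$ is a record at $z$.

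\emph{Step 3: all small scales.} If $\eta\le2^{-d-3}$, then~\eqref{Eq:Flat1} implies that every subcube of half the radius has mean at least $m_Q/2$. Thus $\alpha_{j+1}\ge2^{M-1}\alpha_j$, and $j+1$ is again a record. By Step~1, every $j\ge j_2$ is a record at every $z\in\cK$. Each radius is within a factor $2$ of some $r_j$, so $[m/m_Q-1]_{1,Q}\le\delta(r)$ for all $Q=Q_r(z)$.

\emph{Step 4: moments.} By Step~3 and Lemma~\ref{Lem:Cal}, $[m/m_Q]_{k,Q}\le C_k$. For negative moments we use the stopping argument of~\cite{JN61}. If $Q$ is small, then~\eqref{Eq:Flat1} holds on all its dyadic parabolic subcubes. Consider the maximal subcubes $R$ with $m_R<m_Q/2$. They have total measure at most $2\eta|Q|$, each has $m_R\ge m_Q/4$, and $m\ge m_Q/2$ almost everywhere outside them. Repeating this inside each $R$ gives
\[
|Q\cap\{m<4^{-j}m_Q\}|\le(2\eta)^j|Q| .
\]
Taking $\eta$ small in terms of $k$, we obtain $m>0$ almost everywhere and $[m_Q/m]_{k,Q}\le C_k$ on small cubes. Interpolation with Step~3 gives $[m/m_Q-1]_{k,Q}\le\delta(r)$ for every $k$. H\"older's inequality then gives the bound on $m_Q/m-1=(1-m/m_Q)\,m_Q/m$.
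\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Diff}(i) and of Theorem~\ref{Thm:Local} under (H1)}

Positivity of each output density follows from Lemma~\ref{Lem:Flat} applied to two equal inputs. Put
\[
O_r(z)=\inf_{c\in\R}\,[u-c]_{2,Q_r(z)},\qquad g(z)=O_{4r}(z)/r\le1/r .
\]
We will mollify at a scale much smaller than $r$. The resulting error is a small multiple of $g^2$, and $g^2$ is in turn controlled by the dissipation.

\emph{Step 1: pointwise bounds.} Fix $z$, and write $g=g(z)$ in this step. Let $c$ and $\bar m$ be the means of $u$ and $m$ on $Q_{4r}(z)$. Let
\[
v=(p-cm)/\bar m=(u-c)\,m/\bar m .
\]
By Lemma~\ref{Lem:Flat}, $[v]_{1,Q_{4r}}\le Crg$. Since $u-c-v=v(\bar m/m-1)$, Lemmas~\ref{Lem:Cal} and~\ref{Lem:Flat} give a caloric $h$ with
\begin{equation}\label{Eq:Approx}
[v-h]_{2,Q_{3r}}+[u-c-h]_{2,Q_{3r}}\le\delta(r)\,rg,\qquad[m/\bar m-1]_{2,Q_{3r}}\le\delta(r).
\end{equation}
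By (F3), $r^j|\nabla^jh|\le Crg$ on $Q_{5r/2}$ for $j\le3$.

Choose $\theta=\theta(r)>0$ tending to $0$ so slowly that $\delta(r)\le\theta^{d+4}$ in~\eqref{Eq:Approx}. Let $\eps=\theta r$, and let $f_\eps$ denote convolution with a standard space-time mollifier supported in $Q_\eps(0)$. For $j\le2$,
\[
\sup_{Q_{2r}}r^j|\nabla^jf_\eps|\le C\theta^{-2-(d+2)/2}\,[f]_{2,Q_{3r}} .
\]
Set $U=p_\eps/m_\eps$, so that $U-c=v_\eps/(m_\eps/\bar m)$. We apply the last bound to the three functions in~\eqref{Eq:Approx} and use the bounds on $h$. On $Q_{2r}(z)$ this gives
\begin{equation}\label{Eq:Point}
\tfrac12\le m_\eps/\bar m\le2,\qquad
|\nabla U|+r|\nabla^2U|\le Cg,\qquad
|\nabla U-\nabla h|+|\nabla u_\eps-\nabla h|\le C\theta g .
\end{equation}
Since $h$ oscillates by at most $C\theta rg$ on $Q_\eps(z)$, we also obtain
\begin{equation}\label{Eq:Small}
[u-U(z)]_{2,Q_\eps(z)}\le C\theta rg .
\end{equation}

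\emph{Step 2: the mollified balance.} Let $A=(ap)_\eps-U(am)_\eps$ and $B=(bp)_\eps-U(bm)_\eps$, and define
\[
\cM f=(am)_\eps\cdot\nabla f+\tfrac12(bm)_\eps:\nabla^2f,\qquad
\cR f=A\cdot\nabla f+\tfrac12B:\nabla^2f .
\]
By~\eqref{Eq:FP}, test functions $f$ satisfy $\int f\,\partial_tm_\eps=\int\cM f$ and $\int f\,\partial_tp_\eps=\int(U\cM f+\cR f)$. Multiply
\[
\partial_t\big(m_\eps\Phi(U)\big)=\Phi'(U)\,\partial_tp_\eps+\big(\Phi(U)-U\Phi'(U)\big)\,\partial_tm_\eps
\]
by $\zeta$ and integrate. For any smooth $\Phi$ on $[0,1]$, the product rule gives
\begin{equation}\label{Eq:Moll}
\frac12\int\zeta\,\Phi''(U)\,\langle(bm)_\eps\nabla U,\nabla U\rangle
=\int\Phi(U)\,(m_\eps\partial_t\zeta+\cM\zeta)+\int\cR\big(\zeta\Phi'(U)\big).
\end{equation}
The values $A(z)$ and $B(z)$ are weighted averages of $(u-U(z))\,am$ and $(u-U(z))\,bm$ over $Q_\eps(z)$. By~\eqref{Eq:Small} and Lemma~\ref{Lem:Flat}, $|A|+|B|\le C\theta rg\,m_\eps$. With~\eqref{Eq:Point} and $rg\le1$, this yields
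\[
|\cR(\zeta\Phi'(U))|\le C\theta\,m_\eps\,\big(|\zeta|g^2+|\nabla\zeta|g+1\big)
\]
on the support of $\zeta$. Fix $\chi\in C_c^\infty(\Omega)$, and put $E_r=\int\chi^2g^2m_\eps<\infty$. If $\zeta=\chi^2$, or if $\chi=1$ on the support of $\zeta$, then
\begin{equation}\label{Eq:Rem}
\int|\cR(\zeta\Phi'(U))|\le C\theta(E_r+1).
\end{equation}
In particular, the choice $\zeta=\chi^2$ and $\Phi(u)=u^2$ gives
\begin{equation}\label{Eq:Energy}
\int\chi^2|\nabla U|^2m_\eps\le C+C\theta E_r .
\end{equation}

\emph{Step 3: $E_r$ is bounded.} The gradient $\nabla h$ is caloric. By (F3) and the equation for $h$, the oscillation of $h$ on $Q_r(z)$ is thus at most $Cr[\nabla h]_{2,Q_{2r}(z)}$. So~\eqref{Eq:Approx} and~\eqref{Eq:Point} give
\[
O_r(z)\le Cr\,[\nabla U]_{2,Q_{2r}(z)}+C\theta r\,g(z).
\]
We also have $O_{4r}(z)\le C[O_r]_{2,Q_{5r}(z)}$. To see this, cover $Q_{4r}(z)$ by a bounded number of cubes $Q_{r/2}(z'')$, with centers on a grid in $Q_{4r}(z)$ so fine that neighbors overlap in half their volume. For $z'\in Q_{r/2}(z'')$ we have $Q_{r/2}(z'')\subset Q_r(z')$, so $O_{r/2}(z'')\le CO_r(z')$. Now average over $z'$, and compare the means of $u$ along chains of neighboring cubes.

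The two inequalities imply
\[
g(z)^2\le C\big(|\nabla U|^2+\theta^2g^2\big)_{Q_{7r}(z)} .
\]
Multiply by $\chi^2m_\eps$ and integrate in $z$. For $z'\in Q_{7r}(z)$ we have $\chi(z)^2\le2\chi(z')^2+Cr^2$, and $m_\eps(z)\le Cm_\eps(z')$ by~\eqref{Eq:Point}. Also $r|\nabla U|+rg\le C$. Therefore
\[
E_r\le C\int\chi^2|\nabla U|^2m_\eps+C\theta^2E_r+C .
\]
Together with~\eqref{Eq:Energy}, this shows that $E_r\le C$ for small $r$.

\emph{Step 4: the limit.} Let $r\to0$. By~\eqref{Eq:Point}, $|\nabla u_\eps|^2m_\eps$ is bounded in $L^1_{\rm loc}$, and $|\nabla U-\nabla u_\eps|^2m_\eps\to0$ in $L^1_{\rm loc}$. By Lemma~\ref{Lem:Flat}, $m_\eps^{-3}\le(m^{-3})_\eps$ is bounded in $L^1_{\rm loc}$. H\"older's inequality then bounds $\nabla u_\eps$ in $L^{3/2}_{\rm loc}$. Thus $u$ has a weak gradient, and $\nabla u_\eps\to\nabla u$ almost everywhere. Fatou's lemma gives $|\nabla u|^2m\in L^1_{\rm loc}$, which proves Lemma~\ref{Lem:Diff}(i).

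By the Cauchy-Schwarz inequality and Lemma~\ref{Lem:Flat},
\[
|\nabla u_\eps|^2m_\eps\le(|\nabla u|^2m)_\eps\,(1/m)_\eps\,m_\eps\le C\,(|\nabla u|^2m)_\eps ,
\]
and the right side converges in $L^1_{\rm loc}$. On the left side of~\eqref{Eq:Moll} we may therefore replace $\nabla U$ by $\nabla u_\eps$ and pass to the limit, which is $\int\zeta e_\Phi$. The last term of~\eqref{Eq:Moll} tends to $0$ by~\eqref{Eq:Rem}. The remaining term tends to $\int\Phi(u)\,m\,(\partial_t+L)\zeta$. \qed

\section{Lipschitz noise of any rank}
\label{AppH2}

Here we prove Lemma~\ref{Lem:Diff}(ii), and Theorem~\ref{Thm:Local} under (H2). It suffices to treat $\zeta\ge0$. Fix open sets with $\operatorname{supp}\zeta\subset V\Subset V'\Subset\Omega$, and fix $\eta\in(0,1)$. Choose a bounded $\gamma'$ with $\int_{V'}|\gamma-\gamma'|^2m\le\eta$. Let $L'$ be the generator with drift $a'=a_0+\sigma\gamma'$, and let
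\[
\cH v=\partial_tv-L'^*v=\partial_tv-\tfrac12\nabla\cdot(b\nabla v)+\nabla\cdot\big((a'-\tfrac12\nabla\cdot b)\,v\big).
\]
Constants $C$ do not depend on $\eta$ or $\gamma'$. Constants $C'$ may depend on them.

\subsection{Approximate solutions}

Call a function $v\ge0$ \emph{regular} if $v$ and $\nabla v$ are bounded and $\partial_tv$ is integrable. We say that it has \emph{defect} at most $\kappa$ on an open set if, on that set,
\[
\cH v=\nabla\cdot(\sigma F)+G\quad\text{with}\quad F\in L^2,\qquad\int\Big(\frac{|F|^2}{v}+|G|\Big)\le\kappa ,
\]
where $0/0=0$. Since $|F|^2/v$ is jointly convex, convex combinations preserve a bound on the defect.

To lighten notation we write formulas for a single column $\sigma$; in general one sums over the columns. Repeated indices are summed. The identity
\[
\partial_i\partial_j(\sigma_i\sigma_j)=2\nabla\cdot(\sigma\,\nabla\cdot\sigma)+\partial_i\sigma_j\,\partial_j\sigma_i-(\nabla\cdot\sigma)^2
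\]
shows that $\cH1=\nabla\cdot(\sigma F_0)+G_0$ with $|F_0|+|G_0|\le C'$. For a vector $\vv$ of regular functions and a smooth function $\beta$, the divergence form of $\cH$ gives the chain rule
\begin{equation}\label{Eq:Chain}
\cH\beta(\vv)=\beta'(\vv)\cdot\cH\vv+\beta_0(\vv)\,\cH1-\tfrac12\beta''(\vv)[D\vv,D\vv],\qquad\beta_0=\beta-\vv\cdot\beta' .
\end{equation}
Products are expanded by the rule $f\,\nabla\cdot(\sigma F)=\nabla\cdot(\sigma fF)-F\cdot Df$.

From now on, $v$ is $p$ or $q$, and $v_\eps=v*\rho_\eps$ is a mollification in $x$ only. We take $\rho$ supported in the unit ball, with $|\nabla\rho|^2\le C\rho$. By~\eqref{Eq:FP}, $v_\eps$ is regular on $V'$.

\begin{lemma}\label{Lem:Comm}
For small $\eps$, the function $v_\eps$ has defect at most $3\eta$ on $V'$.
\end{lemma}

\begin{proof}
Write $\{f,w\}=(fw)_\eps-fw_\eps$. Then
\[
\cH v_\eps=\tfrac12\partial_i\partial_j\{b_{ij},v\}-\nabla\cdot\{a_0,v\}-\nabla\cdot\{\sigma,\gamma v\}-\nabla\cdot(\sigma F_1),
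\qquad F_1=(\gamma v)_\eps-\gamma'v_\eps .
\]
Let $\Delta=\sigma(y,t)-\sigma(x,t)$, and put
\[
A=\{\sigma,v\},\qquad Y_i=\int\Delta_i\Delta_j\,\partial_j\rho_\eps(x-y)\,v(y,t)\,dy .
\]
Expanding $b(y,t)-b(x,t)=\sigma\Delta^\top+\Delta\sigma^\top+\Delta\Delta^\top$, with $\sigma=\sigma(x,t)$, gives
\begin{align*}
\tfrac12\partial_i\partial_j\{b_{ij},v\}
&=\partial_i\Big(\sigma_i\,\nabla\cdot A+\tfrac12\big(A_j\partial_j\sigma_i-A_i\,\nabla\cdot\sigma+Y_i\big)\Big)\\
&=\nabla\cdot(\sigma\,\nabla\cdot A)+\tfrac12\big(\partial_iA_j\,\partial_j\sigma_i-(\nabla\cdot A)(\nabla\cdot\sigma)+\nabla\cdot Y\big).
\end{align*}
The second derivatives of $\sigma$ cancel, so this holds for Lipschitz $\sigma$ by approximation.

Let $\tilde v_\eps(x,t)$ be the mean of $v(\cdot,t)$ over the ball of radius $\eps$ about $x$. The Lipschitz bound and the Cauchy-Schwarz inequality give
\[
|\nabla A|+|\nabla Y|+|\nabla A|^2/v_\eps\le C\tilde v_\eps ,
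\]
and $\tilde v_\eps\to v$ in $L^1(V')$ and almost everywhere. Consider a point where $\sigma(\cdot,t)$ is differentiable and that is a Lebesgue point of $v(\cdot,t)$. There $\nabla A$ and $\nabla Y$ have the same limits as for affine $\sigma$ and constant $v$. In that case $A$ and $Y$ do not depend on $x$, so the limits are $0$. Hence all three terms on the left tend to $0$ almost everywhere; on $\{v=0\}$ this follows from the bound itself. They therefore tend to $0$ in $L^1(V')$. The same argument applies to $\nabla\{a_0,v\}$ and $\nabla\{\sigma,\gamma v\}$. Finally, by the Cauchy-Schwarz inequality,
\[
|F_1|^2/v_\eps\le(|\gamma|^2v)_\eps-2\gamma'\cdot(\gamma v)_\eps+|\gamma'|^2v_\eps\longrightarrow|\gamma-\gamma'|^2v\quad\text{in }L^1(V').
\]
The lemma follows with $F=\nabla\cdot A-F_1$.
\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Diff}(ii)}

For $\lambda\ge1$ let $\beta(y)=y^2/(\lambda+y)$, and for $0<\lambda<1$ let $\beta(y)=-\lambda y/(\lambda+y)$. In both cases, for $y\ge0$,
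\[
\beta''=\omega_\lambda(y):=\frac{2\lambda^2}{(\lambda+y)^3},\qquad|\beta'|\le1,\qquad y\beta''\le2,\qquad y\beta'^2+|\beta_0|+y^2\beta''\le5|\beta| .
\]
Apply~\eqref{Eq:Chain} to $v_\eps$, and test with a cutoff $\chi\ge0$ that is supported in $V'$ and equals $1$ on $V$:
\[
\frac12\int\chi\beta''|Dv_\eps|^2=\int\Big(\beta\,(\partial_t+L')\chi-D\chi\cdot(\beta'F+\beta_0F_0)+\chi(\beta'G+\beta_0G_0)-\chi\beta''Dv_\eps\cdot(F-v_\eps F_0)\Big).
\]
The last term is at most $\frac14\chi\beta''|Dv_\eps|^2+\chi\beta''|F-v_\eps F_0|^2$. Also $|\beta'F|\le|F|^2/v_\eps+v_\eps\beta'^2$. Lemma~\ref{Lem:Comm} therefore gives
\begin{equation}\label{Eq:Band}
\limsup_{\eps\to0}\int_V\omega_\lambda(v_\eps)\,|Dv_\eps|^2\le C\eta+C'\int_{V'}|\beta(v)| .
\end{equation}
Taking $\lambda=1$ shows that $D(v_\eps/(1+v_\eps))$ is bounded in $L^2(V)$. This proves Lemma~\ref{Lem:Diff}(ii). \qed

We record two consequences. First, if $T$ is $C^1$ and constant near infinity, then $DT(v_\eps)$ converges weakly in $L^2(V)$ to $DT(v)$. We have $DT(v)=T'(v)Dv$, because $T(v)$ is a $C^1$ function of $v/(1+v)$ and the chain rule holds along Lipschitz vector fields, by Friedrichs' commutator lemma. Letting $T'^2$ increase to $\omega_\lambda$, we see that $\int_V\omega_\lambda(v)|Dv|^2$ also obeys the bound in~\eqref{Eq:Band}. Second, $\int_{V'}|\beta(v)|\to0$ as $\lambda\to0$ and as $\lambda\to\infty$, by dominated convergence. So the bound is at most $C\eta$ for $\lambda=k$ and $\lambda=1/k$ once $k$ is large.

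\subsection{Proof of Theorem~\ref{Thm:Local} under (H2)}

Let $T=T_k$ be smooth, equal to the identity on $[1/k,k]$, and constant on $[0,1/(2k)]$ and on $[2k,\infty)$, with $0\le T'\le1$ and $|T''(y)|\le C/y$. With $T_0=T-yT'$, we have
\[
\frac1{2k}\le T\le2k,\qquad\frac{T'^2}{T}\le\frac2y,\qquad|T''|\le C(\omega_k+\omega_{1/k}),\qquad
\frac{T_0^2}{T}+|T_0|+y^2|T''|\le C\Big(\frac1k+y\,1_{y>k}\Big).
\]
By~\eqref{Eq:Chain},
\[
\cH T(v_\eps)=\nabla\cdot\big(\sigma(T'F+T_0F_0)\big)+T'G+T_0G_0-T''Dv_\eps\cdot(F-v_\eps F_0)-\tfrac12T''|Dv_\eps|^2 .
\]
Lemma~\ref{Lem:Comm}, the bound~\eqref{Eq:Band}, and uniform integrability of $v_\eps$ now show that $T(v_\eps)$ has defect at most $C\eta$ on $V$, if $k$ is large and then $\eps$ is small.

By Mazur's lemma, there are convex combinations $v^j$ of these functions with $v^j\to T(v)$ and $Dv^j\to DT(v)$ strongly in $L^2(V)$. They are regular, take values in $[1/(2k),2k]$, and have defect at most $C\eta$.

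Let $\Psi(y_1,y_2)=(y_1+y_2)\,\Phi\big(y_1/(y_1+y_2)\big)$. This function is convex and homogeneous of degree one. Hence $\Psi_0=0$, $|\Psi'|\le C$, and $0\le\Psi''\le C/(y_1+y_2)$. Apply~\eqref{Eq:Chain} to $\Psi$ and $\vv=(p^j,q^j)$, and test with $\zeta$. If $\mathbf F$ and $\mathbf G$ collect the terms in the two defects, we obtain
\[
\frac12\int\zeta\,\Psi''[D\vv,D\vv]-\int\Psi\,(\partial_t+L')\zeta
=\int\Big(\zeta\,\Psi'\cdot\mathbf G-D\zeta\cdot(\Psi'\cdot\mathbf F)-\zeta\,\Psi''[D\vv,\mathbf F]\Big).
\]
Estimate the right side by the Cauchy-Schwarz inequality, and let $j\to\infty$. With $\vv_k=(T(p),T(q))$, this gives
\begin{equation}\label{Eq:Trunc}
\Big|\cD_k-\int\Psi(\vv_k)(\partial_t+L')\zeta\Big|\le C\sqrt\eta\,\big(1+\sqrt{\cD_k}\big),\qquad
\cD_k=\frac12\int\zeta\,\Psi''(\vv_k)[D\vv_k,D\vv_k].
\end{equation}

Where $p,q\in[1/k,k]$, the integrand of $\cD_k$ is $\zeta e_\Phi$. Elsewhere, since $\Phi''$ has compact support, it vanishes unless $T(p)$ and $T(q)$ are both comparable to $k$ or both comparable to $1/k$. For large $k$, it is then at most
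\[
C\sum_{v\in\{p,q\}}\big(\omega_k(v)+\omega_{1/k}(v)\big)|Dv|^2 ,
\]
whose integral over $V$ is at most $C\eta$.

As $k\to\infty$, the integral $\int\Psi(\vv_k)(\partial_t+L')\zeta$ converges to $\int\Phi(u)\,m\,(\partial_t+L')\zeta$. By the choice of $\gamma'$, this is within $C\sqrt\eta$ of the left side of~\eqref{Eq:Local}. So~\eqref{Eq:Trunc} gives $\cD_k\le C$ for large $k$. By monotone convergence, $\int\zeta e_\Phi$ is finite, and the two sides of~\eqref{Eq:Local} differ by at most $C\sqrt\eta$. Let $\eta\to0$. \qed

\section{From the local balance to De Bruijn's identity}

\subsection{Proof of Theorem~\ref{Thm:KL}}
\label{AppKL}

Let $\Phi\ge0$ be as in Theorem~\ref{Thm:Local}. For every $t\ge s$, including times at which there is no density, put
\[
u_t=dp_t/dm_t,\qquad\nu_t=\Phi(u_t)\,m_t,\qquad F(t)=\nu_t(\R^d).
\]
We first prove that
\begin{equation}\label{Eq:Global}
F(s)=F(t)+\int_s^t\!\!\int e_\Phi\,dx\,d\tau\qquad\text{for all }t>s.
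\end{equation}

\emph{Step 1: consequences of the Markov property.} Let $\PP$ be the path measure of the channel started from $m_0$, which has total mass $2$. Let $\xi_t=u_t(X_t)$. For $\tau\le t$, the relation $p_t=p_\tau P_{\tau,t}$ says that $\xi_t=\E[\xi_\tau\,|\,X_t]$. By Jensen's inequality, $\nu_t\le\nu_\tau P_{\tau,t}$, so $F$ is nonincreasing. Also $\E(\xi_\tau-\xi_t)^2=\E\xi_\tau^2-\E\xi_t^2$, so $t\mapsto\xi_t$ is continuous in $L^2$ outside a countable set.

For bounded continuous $f$, continuity of paths gives
\[
\limsup_{t\downarrow s}\|\xi_s-\xi_t\|_2\le\lim_{t\downarrow s}\|\xi_s-f(X_t)\|_2=\|\xi_s-f(X_s)\|_2 .
\]
The right side can be made arbitrarily small. Hence $F(s+)=F(s)$.

\emph{Step 2: no loss at infinity.} For $h>0$, let $t_j=s+jh$, and define
\[
\mu_j=\nu_{t_{j-1}}P_{t_{j-1},t_j}-\nu_{t_j}\ge0,\qquad\mu^h=\sum_{j\ge1}\mu_j\otimes\delta_{t_j}.
\]
Let $k_j\in[0,1]$ be the density of $\nu_{t_j}$ with respect to $\nu_{t_{j-1}}P_{t_{j-1},t_j}$, and let $Z_j=\Phi(\xi_s)\prod_{i=1}^jk_i(X_{t_i})$. By induction and the Markov property, for Borel sets $B$,
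\[
\nu_{t_j}(B)=\E[Z_j;\,X_{t_j}\in B],\qquad\mu_j(B)=\E[Z_{j-1}-Z_j;\,X_{t_j}\in B].
\]
The sequence $Z_j$ is nonnegative and nonincreasing. Therefore, for every $T$,
\[
\mu^h(\{|x|>R,\ t\le T\})\le\|\Phi\|_\infty\ \PP\Big(\sup_{t\le T}|X_t|>R\Big).
\]
This tends to $0$ as $R\to\infty$, uniformly in $h$.

\emph{Step 3: the limit of $\mu^h$.} Let $\zeta\in C_c^\infty(\Omega)$, and let $[t]$ be the last grid point before $t$. Summation by parts and It\^o's formula give
\[
\int\zeta\,d\mu^h=\sum_{j\ge1}\E\Big[\Phi(\xi_{t_{j-1}})\big(\zeta(X_{t_j},t_j)-\zeta(X_{t_{j-1}},t_{j-1})\big)\Big]
=\E\int_s^\infty\Phi(\xi_{[t]})\,(\partial_t+L)\zeta(X_t,t)\,dt .
\]
Let $h\to0$. By Step~1 and dominated convergence, this tends to the left side of~\eqref{Eq:Local}, and hence to $\int\zeta e_\Phi$. Thus $\mu^h\to e_\Phi\,dx\,dt$ vaguely on $\Omega$.

By Step~2, the time marginals converge as well. These marginals are $\sum_j(F(t_{j-1})-F(t_j))\,\delta_{t_j}$, which converge vaguely to $-dF$ on $(s,\infty)$. Therefore $-dF=(\int e_\Phi\,dx)\,dt$ on $(s,\infty)$. Since $F$ is monotone and $F(s+)=F(s)$, this proves~\eqref{Eq:Global}.

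\emph{Step 4: KL divergence.} Let
\[
\Phi_*(u)=u\log\frac u{1-u}-2u+1,\qquad\Phi_*(0)=1,\quad\Phi_*(1)=\infty .
\]
Then $\int\Phi_*(u_t)\,dm_t=K(p_t\|q_t)$. Moreover, $\Phi_*(\frac12)=\Phi_*'(\frac12)=0$ and $\Phi_*''(u)=1/(u(1-u)^2)$. Choose $\chi_n\in C_c^\infty(0,1)$ with $0\le\chi_n\uparrow1$. Define $\Phi_n$ by $\Phi_n''=\chi_n\Phi_*''$ and $\Phi_n(\frac12)=\Phi_n'(\frac12)=0$. Then $0\le\Phi_n\uparrow\Phi_*$ on $[0,1]$. Apply~\eqref{Eq:Global} to $\Phi_n$, and use monotone convergence in each of the three terms. \qed

\subsection{Proof of Theorem~\ref{Thm:I}}
\label{AppI}

We have $I(X_0;X_t)=\int K(p^x_t\|q_t)\,q_0(dx)$. Under (H1), Theorem~\ref{Thm:KL} applies to every pair $(p^x,q)$.

Under (H2), finiteness of $I(X_0;X_s)$ gives $p^x_s\ll q_s$ for $q_0$-almost every $x$. Hence $p^x_t\ll q_t$ for all $t\ge s$. By Tonelli's theorem, $|\gamma|^2p^x$ is locally integrable for almost every $x$. So $p^x$ is admissible, and Theorem~\ref{Thm:KL} applies, for almost every $x$.

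The densities $p^x(y,t)$ have a jointly measurable version. So do the derivatives in~\eqref{Eq:RelFish}, since each weak derivative is the almost everywhere limit of its mollifications. Integrating Theorem~\ref{Thm:KL} against $q_0(dx)$ and using Tonelli's theorem completes the proof. \qed

\section{Proof of Theorem~\ref{Thm:Jump}}
\label{AppJump}

Fix $\eta\in(0,\frac12)$, and let $t_n=1-2^{-n}$. Stage $n\ge1$ of the construction occupies the interval $[t_{n-1},t_n]$. The first coordinate will start at $0$, so we write $X_t=(W_t,Y_t)$.

\subsection{Lattice-valued noise}

Choose integers $N_n\ge2$ with $\sum_n1/N_n\le\eta$, and put
\[
f_n(w)=\lfloor M_nw\rfloor\bmod N_n,\qquad V_n=f_n(W_{t_n}).
\]
Given $W_{t_1},\dots,W_{t_{n-1}}$ and $W_1$, the variable $W_{t_n}$ is Gaussian with a fixed positive variance. We may thus choose $M_n$ so large that the conditional law of $V_n$ is within $\eta2^{-n}$ of the uniform law in total variation, whatever the conditional mean.

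Let $V_1',V_2',\dots$ be independent of each other and of $W_1$, with $V_n'$ uniform on $\{0,\dots,N_n-1\}$. Coupling one coordinate at a time shows that the laws of $(W_1,V_1,V_2,\dots)$ and $(W_1,V_1',V_2',\dots)$ are within $\eta$.

Let $F_n$ be a smooth periodic function that agrees with $f_n$ outside small neighborhoods of its jumps. Choose these neighborhoods, and then $0<\tau_n<2^{-n-1}$, so small that the event
\[
\mathcal A_n=\{F_n(W_t)=V_n\text{ for all }t\in[t_n-\tau_n,t_n]\}
\]
has probability at least $1-\eta2^{-n}$. Then $\mathcal A=\bigcap_n\mathcal A_n$ depends only on $W$ and has probability at least $1-\eta$.

\subsection{The drift}

Let $\alpha_n$ be a smooth probability density with compact support in the interior of the first half of stage $n$. Let $\psi_n$ be one with compact support in $(t_n-\tau_n,t_n)$. Let $G\colon\R\to[0,1]$ be smooth and $2$-periodic, with $G=0$ on $[-\frac14,\frac14]$ and $G=1$ on $[\frac34,\frac54]$. Define
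\[
g(w,y,t)=\sum_{n\ge1}\Big(\ell_{n+1}\,\alpha_n(t)\,G(y/\ell_n)+\ell_n\,\psi_n(t)\,F_n(w)\Big).
\]
We choose the scales $\ell_n>0$ one after another. We require that $\ell_{n-1}/\ell_n$ be an even integer, at least $4$, and that each term with prefactor $\ell_n$ have $C^n$ norm at most $2^{-n}$. This is possible because the other factors in those terms are fixed before $\ell_n$ is chosen. The series then converges in every $C^k$ norm, so $g$ and each of its derivatives are bounded.

Let $S$ be a uniform bit independent of $W$, and let $X_0=(0,\ell_1S)$. We claim that on $\mathcal A$, for all $n\ge0$,
\begin{equation}\label{Eq:Digits}
Y_{t_n}=\sum_{i=1}^n\ell_i(S+V_i)+\ell_{n+1}S .
\end{equation}
This holds for $n=0$. If it holds for $n-1$, then $Y_{t_{n-1}}/\ell_n\in2\mathbb Z+S$. In the first half of stage $n$, the coordinate $Y$ moves by at most $\ell_{n+1}\le\ell_n/4$. So $G(Y/\ell_n)=S$ throughout, and $Y$ increases by exactly $\ell_{n+1}S$. In the second half it increases by $\ell_nV_n$. This proves~\eqref{Eq:Digits}.

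\subsection{The jump}

On $\mathcal A$, the bit $S$ is the parity of $Y_{t_n}/\ell_{n+1}$. Fano's inequality gives $I(S;X_{t_n})\ge\log2-h_2(\eta)$, where $h_2$ is the binary entropy. By data processing, the same bound holds for every $t<1$.

Letting $n\to\infty$ in~\eqref{Eq:Digits} gives $Y_1=\sum_n\ell_n(S+V_n)$ on $\mathcal A$. For $i=0,1$, the law of $X_1$ given $S=i$ is therefore within $2\eta$ of the law of
\[
\Big(W_1,\ \sum_n\ell_n(i+V_n')\Big).
\]
Adding $1$ to every $V_n'$ changes the law of the sequence by at most $\sum_n1/N_n\le\eta$. So the two conditional laws of $X_1$ are within $5\eta$ in total variation. The information carried by a uniform bit is at most $\log2$ times this distance, so $I(S;X_1)\le5\eta\log2$. Since $I(X_0;X_t)=I(S;X_t)$, the theorem follows by taking $\eta$ small. \qed

\end{document}
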